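# Global Minimization, Divergence and Repair of the Least-Squares Relaxation Algorithm for the σ₂-Problem on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper analyzes the block relaxation algorithm of Sorensen and Glowinski for the least-squares solution of the Dirichlet problem $\sigma_2(D^2\psi)=f$, without discretization. The domain is bounded and convex in $\mathbb R^n$, $n\ge2$, the function $f$ is positive and integrable, and the boundary datum is the trace of an $H^2$ function.

Although the minimization problem is nonconvex, the functional tends to zero from every initial guess. Hence a least-squares solution exists only when the equation itself has an $H^2$ solution. For zero boundary data on a box, the functional decays exactly like $k^{-1/2}$ and the $H^2$ norm of the iterates grows exactly like $k^{1/4}$.

The existence of an exact solution does not make the iterates converge in $H^2$. On a cube they are unbounded for a generic pair, in the sense of Baire, of an $H^2$ solution and an initial guess. A vanishing change of one coefficient in the pointwise step restores convergence from every initial guess. The convergence is in $H^2$ when an $H^2$ solution exists, and in $L^2$ to the Perron solution whenever the boundary datum is bounded below.

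## 1 Introduction

### 1.1 Generalities

We are concerned with the following boundary value problem of Monge-Ampère type:

Find $\psi$ such that
$$\sigma_2(D^2\psi)=f,\quad \Delta\psi>0\ \text{ in }\Omega,\qquad \psi=g\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\sigma_2$ is the second elementary symmetric function of the eigenvalues. For $n=2$ this is the elliptic Monge-Ampère equation. Throughout the paper we assume that

(i) $\Omega\subset\mathbb R^n$, $n\geq 2$, is a bounded convex domain;

(ii) $f\in L^1(\Omega)$ and $f>0$ a.e.;

(iii) the space $V_g=\{\phi\in H^2(\Omega):\phi=g\text{ on }\partial\Omega\}$ is nonempty.

A *strong solution* is an element of $V_g$ satisfying (1.1) a.e. There may be none, even for constant data. The standard example is the cube with $f=1$ and $g=0$.

For symmetric matrices, with the Frobenius product and norm, put
$$MA=(\operatorname{tr}A)I-A,\qquad q(A,B)=MA:B,\qquad q(A)=q(A,A)=2\sigma_2(A),$$
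$$\Sigma(s)=\{P: q(P)=2s,\ \operatorname{tr}P>0\},\qquad s>0.$$
On $\Sigma(s)$ we have $\operatorname{tr}P>|P|$, so $MP$ is positive definite. This is the ellipticity constraint used in [1]. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

### 1.2 On the least-squares problem and its relaxation

Let $Q_f$ be the set of $L^2$ matrix fields with $P(x)\in\Sigma(f(x))$ a.e. Following the planar work of Dean and Glowinski [2], Sorensen and Glowinski [1] replace (1.1) by

**Problem LS**
$$\min_{(\psi,P)\in V_g\times Q_f}J(\psi,P),\qquad J(\psi,P)=\tfrac12\|D^2\psi-P\|^2 .$$

It is meant to supply a generalized solution when no strong solution exists. Given $\psi^0\in V_g$ and a fixed $\omega\in(0,2)$, their algorithm is
$$P^{k+1}\in\operatorname{argmin}_{P\in Q_f}J(\psi^k,P), \tag{1.2}$$
$$\psi^{k+1/2}=\operatorname{argmin}_{\phi\in V_g}J(\phi,P^{k+1}), \tag{1.3}$$
$$\psi^{k+1}=\psi^k+\omega(\psi^{k+1/2}-\psi^k). \tag{1.4}$$

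Step (1.2) is a pointwise nearest point problem, which [1] reduces to a scalar secular equation. The nearest point need not be unique. We call any sequence satisfying (1.2)–(1.4) a *run*, and write
$$J_k=J(\psi^k,P^{k+1}),\qquad \kappa=\omega(2-\omega).$$

Computations indicate that the method is robust, also when there is no classical solution [2, 3]. The known convergence theorems for it are local and planar. Peruso and Sorella [4] prove linear convergence near a regular, uniformly convex solution, on the torus and on smooth convex domains. The initial guess must be close in a norm that controls the Hessian pointwise. Peruso [5] proves a finite element counterpart in a mesh-dependent neighborhood. Both papers use the Miranda-Talenti inequality and the Cordes condition for the linearization at the solution.

This leaves three basic questions. Does the algorithm reach the global infimum? Does Problem LS have a solution? Do the iterates converge?

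### 1.3 Statement of the results

**Theorem 1.1** *Along every run, $J_k$ decreases to zero. Consequently Problem LS has a solution if and only if (1.1) has a strong solution. If there is none, then $\|\psi^k\|_{H^2}\to\infty$ along every run.*

For zero boundary data there is an explicit rate, which is sharp for the cube example.

**Theorem 1.2** *If $g=0$, every run satisfies*
$$\|D^2\psi^k\|^2+\kappa kJ_k\le\|D^2\psi^0\|^2+8\omega^2\kappa^{-3/2}\|f\|_{L^1}\sqrt k .$$
*If in addition $\Omega$ is a rectangular box, then $k^{1/2}J_k$ and $k^{-1/4}\|D^2\psi^k\|$ lie between two positive constants for all large $k$.*

One would expect convergence in $H^2$ when a strong solution exists. This is false.

**Theorem 1.3**

*(a) Let $u=|x|^2/2$, $f=n(n-1)/2$ and $g=u|_{\partial\Omega}$. For every $K$ there are initial guesses in $u+C_c^\infty(\Omega)$, arbitrarily close to $u$ in $H^2$, from which every run has $\sup_k\|D^2(\psi^k-u)\|>K$.*

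*(b) Let $\Omega=(0,1)^n$, and let $\mathcal X$ be the closed subset of $H^2\times H^2$ given by*
$$\mathcal X=\{(u,\psi^0):\ \sigma_2(D^2u)\ge1\text{ and }\Delta u>0\text{ a.e.},\ \ \psi^0=u\text{ on }\partial\Omega\}.$$
*For all $(u,\psi^0)$ in a dense $G_\delta$ subset of $\mathcal X$, every run from $\psi^0$ with data $f=\sigma_2(D^2u)$, $g=u|_{\partial\Omega}$ is unbounded in $H^2$.*

The *modified algorithm* keeps (1.3) and (1.4). In step (1.2) it replaces $\Sigma(s)$ by $\Sigma_{\varepsilon_k}(s)$, where
$$\Sigma_\varepsilon(s)=\{P:(1+\varepsilon)(\operatorname{tr}P)^2-|P|^2=2s,\ \operatorname{tr}P>0\},\qquad \varepsilon_k=(k+1)^{-1/4}.$$
In the secular equation of [1], this changes the eigenvalue $n-1$ into $n-1+n\varepsilon_k$.

Let $h$ be the harmonic element of $V_g$. We call $v\in L^1_{loc}(\Omega)$ a *subsolution* if $v\le h$ a.e. and
$$q(\Lambda,D^2v)\ge2\sqrt f\quad\text{in distributions, for every constant }\Lambda\in\Sigma(1). \tag{1.5}$$
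This is the linear form of the conditions $\sigma_2(D^2v)\ge f$, $\Delta v>0$; compare [11]. The largest subsolution is the *Perron solution* $\bar u$.

**Theorem 1.4** *Let $\psi^k$ be any run of the modified algorithm.*

*(a) If a strong solution $u$ exists, then $\psi^k\to u$ in $H^2(\Omega)$.*

*(b) If $g$ is bounded below, which is automatic for $n\le3$, then $\bar u$ exists and $\psi^k\to\bar u$ in $L^2(\Omega)$.*

*(c) If $f\in C(\bar\Omega)$ is positive and (1.1) has a viscosity solution $u\in C(\bar\Omega)$ with $u=g$ on $\partial\Omega$, then $\bar u=u$. For $n\le3$ the convergence is then uniform.*

The modification is a uniformly elliptic regularization. Gallistl and Tran [6] introduced a regularization of this kind for the planar Monge-Ampère equation, using the Cordes theory of Smears and Süli [7]. Section 4 follows their idea. For solvability on nonsmooth domains, see [15].

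We do not prove that the unmodified iterates converge to $\bar u$ in $L^2$. Corollary 4.3 proves one half of that statement.

## 2 Formulation and Analysis of the Relaxation Algorithm

Write a symmetric matrix as $A=(t,X)$, where $t=\operatorname{tr}A/\sqrt n$ and $X$ is the traceless part. Then
$$|A|^2=t^2+|X|^2,\qquad MA=((n-1)t,-X),\qquad q(A)=(n-1)t^2-|X|^2 .$$
Thus $\Sigma(s)$ is the graph $t=\sqrt{(2s+|X|^2)/(n-1)}$, one sheet of a hyperboloid. In particular, $\operatorname{dist}(A,\Sigma(s))$ is Lipschitz in $(A,\sqrt s)$. The Cauchy-Schwarz inequality gives
$$q(P,P')\ge2\sqrt{ss'}\qquad(P\in\Sigma(s),\ P'\in\Sigma(s')). \tag{2.1}$$
Hence $q(P-P')\le0$ when $s=s'$.

On Hessians, the integral of $q$ has the opposite sign. The first inequality below is that of Miranda and Talenti [8]. The second comes from the familiar double divergence form of $\sigma_2$.

**Lemma 2.1** *Let $\eta=(r^2-|x|^2)/2$, with $r$ so large that $\eta>0$ on $\bar\Omega$. For $v\in V_0=H^2\cap H^1_0$,*
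$$\int_\Omega q(D^2v)\ge0,\qquad \int_\Omega\eta\, q(D^2v)\ge(n-1)\|\nabla v\|^2 .$$
*Moreover, $\Delta:V_0\to L^2$ is an isomorphism.*

**Proof:** Suppose first that $\Omega$ and $v$ are smooth. Let $S=\nabla v\otimes\nabla v-|\nabla v|^2I$, so that $q(D^2v)=\operatorname{div}\operatorname{div}S$. On the boundary, $S\nu=0$ and $(\operatorname{div}S)\cdot\nu=Hv_\nu^2$, where $H\ge0$ is the sum of the principal curvatures. For smooth $\zeta$, two integrations by parts give
$$\int_\Omega\zeta q(D^2v)=\int_{\partial\Omega}\zeta Hv_\nu^2+\int_\Omega D^2\zeta:S .$$
Take $\zeta=1$ and $\zeta=\eta$.

In general, let $v\in H^1_0$ with $\Delta v\in L^2$. Exhaust $\Omega$ by smooth convex domains. On each, solve the zero Dirichlet problem with a smooth right hand side, these right hand sides tending to $\Delta v$ in $L^2$. The solutions tend to $v$ in $H^1$, and their Hessians are bounded in $L^2$ by the first inequality. So $v\in H^2$, and both inequalities pass to the limit by weak lower semicontinuity. ■

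Let $\mathbf L=D^2V_0$, and let $\Pi$ be the orthogonal projection onto this closed subspace. By Lemma 2.1,
$$\text{each }t\in L^2\text{ has a unique }(t,Y)\in\mathbf L,\quad\text{and}\quad\|Y\|\le\sqrt{n-1}\,\|t\|. \tag{2.2}$$

For $\psi\in V_g$, put $B=D^2\psi$, let $P\in Q_f$ be nearest to $B$, and set
$$R=B-P,\qquad G=\Pi R,\qquad a=\|R\|,\qquad\gamma=\|G\| .$$
The residual is normal to the hyperboloid, so $R=\mu MP$ for a scalar function $\mu$. This is the Lagrange multiplier of [1]. It follows that
$$M^{-1}R:R=2f\mu^2,\qquad \langle R,B\rangle=a^2+2\int_\Omega f\mu . \tag{2.3}$$

The next lemma is the central estimate. It requires no bound on $P$.

**Lemma 2.2** *Every $L^2$ field $A$ satisfies $\langle M^{-1}A,A\rangle\le2\|A\|\,\|\Pi A\|$. In particular,*
$$\int_\Omega f\mu^2\le a\gamma . \tag{2.4}$$

**Proof:** Let $S=A-\Pi A=(t,X)$, and choose $(t,Y)\in\mathbf L$ by (2.2). Orthogonality gives $\|t\|^2=-\langle X,Y\rangle$, so $\|t\|\le\sqrt{n-1}\|X\|$. Hence
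$$\langle M^{-1}S,S\rangle=\frac{\|t\|^2}{n-1}-\|X\|^2\le0 .$$
Since $M^{-1}$ has norm one,
$$\langle M^{-1}A,A\rangle=\langle M^{-1}S,S\rangle+\langle M^{-1}\Pi A,A+S\rangle\le2\|A\|\,\|\Pi A\| .$$
Taking $A=R$ gives (2.4). ■

Along a run we use a subscript $k$ for these quantities, with $P_k=P^{k+1}$. Steps (1.3) and (1.4) read $B_{k+1}=B_k-\omega G_k$. Since $P_k$ is a competitor at the next step, $|R_{k+1}|\le|R_k-\omega G_k|$ a.e. Therefore
$$a_{k+1}^2\le a_k^2-\kappa\gamma_k^2,\qquad J_k=a_k^2/2. \tag{2.5}$$

**Proof of Theorem 1.1:** By (2.5), $a_k$ is nonincreasing and $\sum\gamma_k^2<\infty$. Hence $b_k=1+\|B_k\|$ is $O(\sqrt k)$, while $\liminf k\gamma_k^2=0$. We may therefore pass to a subsequence along which $b_k\gamma_k\to0$, that is, a Cerami sequence. It suffices to show that $a_k\to0$ along it.

Put $v_k=\psi^k-\psi^0\in V_0$. Then $D^2v_k=P_k+W_k$, where $W_k=R_k-B_0$ is bounded in $L^2$. Lemma 2.1 gives
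$$(n-1)\|\nabla v_k\|^2\le\int_\Omega\eta\,\big(2f+2q(P_k,W_k)+q(W_k)\big)\le Cb_k .$$
For $0\le\zeta\in C_c^\infty(\Omega)$ it follows that
$$\int\zeta|P_k|\le\int\zeta\operatorname{tr}P_k=-\int\nabla\zeta\cdot\nabla v_k-\int\zeta\operatorname{tr}W_k\le C_\zeta\sqrt{b_k}.$$
So $|P_k|/\sqrt{b_k}$ is bounded in $L^1_{loc}$. On the other hand, (2.4) gives
$$\int f\,(\sqrt{b_k}\,\mu_k)^2\le a_0b_k\gamma_k\to0 .$$
Since $f>0$ a.e., $\sqrt{b_k}\,\mu_k\to0$ in measure.

The two powers of $b_k$ cancel in the bound $|R_k|\le(n-1)|\mu_k||P_k|$. Thus $R_k\to0$ in measure, and hence weakly in $L^2$. By (2.3) and (2.4),
$$a_k^2=\langle G_k,B_k-B_0\rangle+\langle R_k,B_0\rangle-2\int f\mu_k\longrightarrow0 .$$
So $\inf J=0$, and the infimum is attained exactly at strong solutions.

Finally, suppose that some subsequence of $\psi^k$ converges weakly in $H^2$, to $\psi\in V_g$. Along it, (2.1) and Lemma 2.1 give
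$$0\le-\int q(P_i-P_j)=-\int q(B_i-B_j)+o(1)\le o(1)\qquad(i,j\to\infty).$$
Now $-q(P_i-P_j)=4f(\cosh d_{ij}-1)$, where $d_{ij}$ is the hyperbolic distance between $P_i/\sqrt{2f}$ and $P_j/\sqrt{2f}$ on $\Sigma(1/2)$. These normalized fields are therefore Cauchy in measure for a complete metric. A further subsequence of $P_k$ converges a.e. to a field with values in $\Sigma(f)$. This field must equal the weak limit $D^2\psi$, so $\psi$ is a strong solution. ■

**Comment:** Suppose that $u$ is a strong solution and $U=D^2u$. Then $|R|\le|B-U|$, and so
$$q(B-U)\le q(P-U)+3(n-1)|R|\,|B-U|. \tag{2.6}$$
Since $q(P-U)\le0$, Lemma 2.1 yields
$$\|\nabla(\psi-u)\|^2\le C\operatorname{dist}(D^2\psi,Q_f)\,\|D^2(\psi-u)\|\qquad(\psi\in V_g). \tag{2.7}$$
Thus the strong solution is unique, and every run that is bounded in $H^2$ converges to it in $H^1$.

**Proof of Theorem 1.2:** Let $F=\|f\|_{L^1}$. Since $B_k\in\mathbf L$, (2.3) and (2.4) give
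$$\langle G_k,B_k\rangle=\langle R_k,B_k\rangle\ge a_k^2-2\sqrt{Fa_k\gamma_k}.$$
Using $\gamma_k\le a_k$, we obtain
$$\|B_{k+1}\|^2\le\|B_k\|^2-\kappa a_k^2+4\omega\sqrt{Fa_k\gamma_k}.$$
Put $\mathcal E_k=\|B_k\|^2+\kappa kJ_k$. By (2.5),
$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k&\le-\tfrac\kappa2a_k^2-\tfrac{\kappa^2}2(k+1)\gamma_k^2+4\omega\sqrt{Fa_k\gamma_k}\\
&\le-\kappa^{3/2}\sqrt{k+1}\;a_k\gamma_k+4\omega\sqrt{Fa_k\gamma_k}\ \le\ \frac{4\omega^2F}{\kappa^{3/2}\sqrt{k+1}} .
\end{aligned}$$
Summation proves the first assertion. In particular, $a_k\le Ck^{-1/4}$ and $\|B_k\|\le Ck^{1/4}$ for $k\ge1$.

On a box, expansion in a sine series shows that $\int q(B_k)=0$. Hence
$$2F=\int q(B_k-R_k)\le(n-1)\,a_k\,(2\|B_k\|+a_k).$$
So $a_k\|B_k\|\ge c>0$ for large $k$. The upper bound for each factor now gives the lower bound for the other. ■

## 3 Divergence in the Presence of an Exact Solution

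We perturb the Hessian $I$ by a laminate with two levels. Thin layers normal to $e_1$ carry a residual of order one, which the algorithm removes very slowly. Inside them we place much thinner layers normal to $e_2$. The residual of the first layers raises the Hessian in the second layers by a fixed amount at every step.

Laminates are a standard tool; see, for example, [14]. The localization in Lemma 3.2 is in the spirit of Tartar's H-measures [13].

### 3.1 The two projections applied to a laminate

Let $s_*=n(n-1)/2$ and $\Sigma_*=\Sigma(s_*)$, so that $I\in\Sigma_*$. Let $E_i=e_i\otimes e_i$.

**Lemma 3.1** *There are $c,C>0$, depending only on $n$, with the following property. If $B=\tau E_i+Z$ with $|Z|\le z$ and $1\le z\le c\tau$, then $B$ has a unique nearest point $P\in\Sigma_*$. The residual $R=B-P$ satisfies*
$$|R|\le Cz,\qquad|R_{ii}|\le\frac{Cz^3}{\tau^2},\qquad\Big|R_{ll}-\frac{(MZ)_{ii}}{n-1}\Big|\le\frac{Cz^2}\tau\quad(l\ne i).$$

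**Proof:** For small $c$, the matrix $B=(t,X)$ has $t>0$ and $X\ne0$. A nearest point $(p,X')$ satisfies
$$t=(1+(n-1)\mu)p,\qquad X=(1-\mu)X' .$$
If $\mu>1$, then $(p,-X')$ would be nearer. So $-1/(n-1)<\mu<1$, and $\mu$ solves the secular equation of [1],
$$\frac{(n-1)t^2}{(1+(n-1)\mu)^2}-\frac{|X|^2}{(1-\mu)^2}=2s_* .$$
The left side is strictly decreasing on that interval. This proves uniqueness.

Since $\tau E_i+(s_*/\tau)E_l\in\Sigma_*$, we have $|R|\le Cz$. Write $P=\tau E_i+Y$ with $Y=Z-R$. Then
$$R=\mu\big(\tau(I-E_i)+MY\big),\qquad 2\tau(MY)_{ii}+q(Y)=2s_* .$$
These give $|\mu|\le Cz/\tau$ and $|(MY)_{ii}|\le Cz^2/\tau$. The bound on $R_{ii}=\mu(MY)_{ii}$ follows. Also $R_{ll}=\mu\tau+O(z^2/\tau)$ for $l\ne i$, and
$$(MZ)_{ii}=(MY)_{ii}+\sum_{l\ne i}R_{ll}=(n-1)\mu\tau+O(z^2/\tau).$$
This proves the last bound. ■

Fix a cube $D$ and numbers $\theta_1,\theta_2\in(0,1/2)$. Let $\chi_j$ be the indicator of the set where the fractional part of $jx_1$ is less than $\theta_1$. Define $\chi_j'$ in the same way from $j^2x_2$ and $\theta_2$. Write
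$$[A^0,A^1,A^2]_j=(1-\chi_j)A^0+\chi_j(1-\chi_j')A^1+\chi_j\chi_j'A^2 .$$
The indicators of the three phases converge weakly to $1-\theta_1$, $\theta_1(1-\theta_2)$ and $\theta_1\theta_2$.

We write $A_j\sim A_j'$ on a set when $A_j-A_j'\to0$ in measure there. Truncation gives a form of Fatou's lemma: if $0\le\phi_j\sim[\phi^0,\phi^1,\phi^2]_j$ on $S$, then
$$\liminf_j\int_S\phi_j\ge(1-\theta_1)\int_S\phi^0+\theta_1\theta_2\int_S\phi^2 . \tag{3.1}$$

**Lemma 3.2** *Let $R_j$ and $G_j=D^2v_j$ be bounded in $L^2(D)$, with $\operatorname{div}\operatorname{div}(R_j-G_j)=0$ in $D$. Suppose that $R_j\sim[R^0,R^1,R^2]_j$ on a measurable set $S\subset D$, where $R^0,R^1,R^2\in L^\infty(S)$. Then there is a measurable field $G^0$ such that, along a subsequence,*
$$G_j\sim G^0+\chi_j\,\alpha E_1+\chi_j(\chi_j'-\theta_2)\,\beta E_2\quad\text{on }S,$$
*where*
$$\alpha=\big((1-\theta_2)R^1+\theta_2R^2-R^0\big)_{11},\qquad\beta=(R^2-R^1)_{22}.$$

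**Proof:** Let $\mathcal T$ be the Fourier multiplier
$$\hat A(\xi)\mapsto|\xi|^{-4}\,(\xi\cdot\hat A(\xi)\xi)\,\xi\otimes\xi \tag{3.2}$$
on $\mathbb R^n$. It is a Calderón-Zygmund operator, so it is bounded on $L^2$ and $L^{3/2}$. In $D$, the field $G_j-\mathcal T(1_DR_j)$ is the Hessian of a biharmonic function and is bounded in $L^2$. A subsequence converges locally uniformly. It remains to apply $\mathcal T$ to the three terms of
$$1_DR_j=1_S\big(R_j-[R^0,R^1,R^2]_j\big)+1_{D\setminus S}R_j+1_S[R^0,R^1,R^2]_j .$$

The first term tends to zero in $L^{3/2}$, and so does its image.

For the second term, we claim that $1_S\mathcal T1_{D\setminus S}:L^2\to L^{3/2}$ is compact. Replace $S$ and $D\setminus S$ by compact subsets of nearly full measure. By Hölder's inequality, this changes the operator by an arbitrarily small amount in norm. The new operator has a bounded kernel, since the two compact sets are disjoint. This proves the claim, so the image of the second term converges on $S$ along a subsequence.

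The third term has the form
$$\bar A+(\chi_j-\theta_1)A+\chi_j(\chi_j'-\theta_2)A',$$
where $\bar A,A,A'$ are fixed bounded fields supported in $S$, with $A_{11}=\alpha$ and $A'_{22}=\beta$. If $|\xi_j|\to\infty$ and $\xi_j/|\xi_j|\to\pm e_i$, Plancherel's theorem gives
$$\|\mathcal T(e^{\mathrm i\xi_j\cdot x}A)-e^{\mathrm i\xi_j\cdot x}A_{ii}E_i\|\to0$$
for every fixed $A\in L^2$. The frequencies of $\chi_j-\theta_1$ are $2\pi jle_1$ with $l\ne0$. Those of $\chi_j(\chi_j'-\theta_2)$ are $2\pi(jle_1+j^2l'e_2)$ with $l'\ne0$. Approximating the step functions by trigonometric polynomials, we find that the image of the third term is
$$\mathcal T\bar A+(\chi_j-\theta_1)\alpha E_1+\chi_j(\chi_j'-\theta_2)\beta E_2+o(1)\quad\text{in }L^2 .$$
Collect all terms independent of $j$ in $G^0$. ■

### 3.2 Amplification

For a large integer $N$, choose
$$\theta_1=N^{-18},\qquad\theta_2=N^{-21},\qquad T=N^{20},$$
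$$W_j=N^8(\chi_j-\theta_1)E_1+N^{16}\chi_j(\chi_j'-\theta_2)E_2 .$$
Then $\|W_j\|_{L^2(D)}\le C/N$ for large $j$. There are $\varphi_j\in C_c^\infty(D)$ with
$$\|D^2\varphi_j-W_j\|_{L^2(D)}\to0. \tag{3.3}$$
To obtain them, truncate the Fourier series, replace each mode $e^{\mathrm i\xi\cdot x}E_i$ by $-|\xi|^{-2}e^{\mathrm i\xi\cdot x}$, multiply by a cutoff, and use a diagonal argument.

Now consider a sequence of problems (1.1) on convex domains $\Omega_j\supset D$, with right hand sides $f_j$, strong solutions $u_j$, runs $\psi_j^k$ and projections $\Pi_j$. The index $j$ may range over any infinite set of positive integers. Let $0\le\zeta_j\le1$ be weights equal to one on $D$. Assume that, as $j\to\infty$,

(H1) the commutators $[\Pi_j,\zeta_j]$ tend to zero in operator norm;

(H2) $D^2u_j\to I$ in $L^2(D)$;

(H3) $\|\zeta_jD^2(\psi_j^0-u_j-\varphi_j)\|\to0$.

**Lemma 3.3** *If also $\|D^2(\psi_j^k-u_j)\|\le K$ for all $j$ and all $k\le T$, then $N\le N_0(K,n,\omega,D)$.*

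**Proof:** Constants below depend only on $K,n,\omega,D$. We may suppose that $N$ exceeds any given such constant. We pass to subsequences in $j$ finitely many times.

*Step 1: localized estimates.* We have $|R_{k,j}|\le|B_{k,j}-U_j|$, where $U_j=D^2u_j$. So all residuals are bounded by $K$ in $L^2$. By (H1), up to errors tending to zero in $L^2$,
$$\Pi_j(\zeta_jR_{k,j})=\zeta_jG_{k,j},\qquad\Pi_j\big(\zeta_j(B_{k,j}-U_j)\big)=\zeta_j(B_{k,j}-U_j).$$
In this proof, let $a_k=\lim_j\|\zeta_jR_{k,j}\|$ and $\gamma_k=\lim_j\|\zeta_jG_{k,j}\|$.

Multiplying $|R_{k+1,j}|\le|R_{k,j}-\omega G_{k,j}|$ by $\zeta_j$ shows that $a_{k+1}^2\le a_k^2-\kappa\gamma_k^2$. Next apply Lemma 2.2 to $\zeta_jR_{k,j}$, and apply Lemma 2.1 to $\Pi_j(\zeta_j(B_{k,j}-U_j))$ together with (2.6). This gives
$$\limsup_j\int_Df_j\mu_{k,j}^2\le a_k\gamma_k,\qquad\limsup_j\int_D-q(P_{k,j}-U_j)\le Ca_k . \tag{3.4}$$
We could restrict the integrals to $D$ because both integrands are nonnegative.

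Outside $D$, the field $\zeta_jR_{0,j}$ tends to zero in $L^2$ by (H3). In $L^2(D)$ we have $\sqrt{f_j}\to\sqrt{s_*}$ and $B_{0,j}-(I+W_j)\to0$. By Lemma 3.1, the three values of $I+W_j$ have distances at most $N^{-10}$, $C$ and $CN^8$ from $\Sigma_*$. Thus $a_0^2\le C(N^{-20}+\theta_1+\theta_1\theta_2N^{16})$, and so
$$a_k\le CN^{-9},\qquad\sum_{k<T}\gamma_k^2\le CN^{-18}. \tag{3.5}$$

*Step 2: the recursion for the laminate.* Fix $\delta=\delta(n)>0$ so small that every $Z$ with $|Z-I|\le\delta$ has a unique nearest point $P\in\Sigma_*$, and
$$\Big|\frac{(MZ)_{11}}{n-1}-1\Big|\le\frac14,\qquad|P-I|^2\le-2q(P-I). \tag{3.6}$$
This is possible because $\Sigma_*$ is smooth and its tangent space at $I$ consists of the traceless matrices.

We construct sets $D=D_0\supset D_1\supset\dots\supset D_T$ and functions $Z_k,\lambda_k,\tau_k$ such that, on $D_k$,
$$B_{k,j}\sim Z_k+\chi_j\lambda_kE_1+\chi_j(\chi_j'-\theta_2)\tau_kE_2, \tag{3.7}$$
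$$|Z_k-I|\le\delta,\qquad|\lambda_k-N^8|\le\tfrac12N^8,\qquad\tfrac12\omega k\le\tau_k-N^{16}\le2\omega k. \tag{3.8}$$
Initially $Z_0=I-N^{-10}E_1$, $\lambda_0=N^8$ and $\tau_0=N^{16}$.

Assume (3.7) and (3.8) for some $k<T$. The three phases take the values
$$Z_k,\qquad B_k^1=Z_k+\lambda_kE_1-\theta_2\tau_kE_2,\qquad B_k^2=B_k^1+\tau_kE_2,$$
and $\theta_2\tau_k\le5/N$. These values lie in a compact set on which the nearest point in $\Sigma_*$ is unique. Call their residuals $R_k^0,R_k^1,R_k^2$. The nearest point in $\Sigma(s)$ depends continuously on the matrix and on $s$ wherever it is unique. Hence $R_{k,j}\sim[R_k^0,R_k^1,R_k^2]_j$ on $D_k$, whatever choices the runs make.

Apply Lemma 3.1 to $B_k^1$ with $i=1$, $z=C$, and to $B_k^2$ with $i=2$, $z=CN^8$. We get
$$|(R_k^1)_{11}|\le CN^{-16},\qquad|(R_k^1)_{22}-1|\le\tfrac14+C/N,$$
$$|R_k^2|\le CN^8,\qquad|(R_k^2)_{22}|\le CN^{-8}.$$
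Since $R_{k,j}-G_{k,j}$ is orthogonal to Hessians of test functions, Lemma 3.2 applies. It gives (3.7) at step $k+1$, on $D_k$, with
$$Z_{k+1}=Z_k-\omega G_k^0,\qquad|\lambda_{k+1}-\lambda_k|\le2|R_k^0|+CN^{-13}, \tag{3.9}$$
$$\tau_{k+1}-\tau_k=\omega(R_k^1-R_k^2)_{22}\in[\omega/2,2\omega].$$
So the third condition of (3.8) persists. Let $D_{k+1}$ be the part of $D_k$ where the first two persist as well.

*Step 3: most of the cube survives.* Use (3.1) on the phase where $\chi_j=0$. Together with (3.4) and (3.6), it gives
$$\int_{D_k}|G_k^0|^2\le2\gamma_k^2,\qquad\int_{D_k}|R_k^0|^2\le Ca_k\gamma_k,\qquad\int_{D_k}|Z_k-I|^2\le Ca_k .$$
The second bound uses that the nearest point to $Z_k$ is bounded, so that $|R_k^0|$ is comparable to the modulus of its multiplier. Define
$$\Phi=\sum_{k<T}1_{D_k}|R_k^0|,\qquad\Psi=\sum_{k<T}1_{D_k}\big(|Z_k-I|\,|G_k^0|+|G_k^0|^2\big).$$
By (3.5) and Hölder's inequality,
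$$\int_D\Phi\le CN^{-9/2}\,T^{3/4}\Big(\sum_{k<T}\gamma_k^2\Big)^{1/4}\le CN^6,$$
$$\int_D\Psi\le C(TN^{-9})^{1/2}N^{-9}+CN^{-18}\le CN^{-7/2}.$$
On $D_k$, (3.9) implies
$$|\lambda_{k+1}-N^8|\le2\Phi+CN^7,\qquad|Z_{k+1}-I|^2\le N^{-20}+4\Psi .$$
A point where $\Phi\le N^7$ and $\Psi\le1/N$ is therefore never removed. By Chebyshev's inequality, $|D_T|\ge|D|/2$.

On $D_T$ we have $|B_T^2-I|\ge cN^{20}$. A last application of (3.1) gives
$$K^2\ge c\,\theta_1\theta_2N^{40}=cN.$$
■

### 3.3 Proof of Theorem 1.3

For (a), take a cube $D\subset\Omega$, and put $\Omega_j=\Omega$, $u_j=u$, $\zeta_j=1$ and $\psi_j^0=u+\varphi_j$. Choose $N>N_0$. By Lemma 3.3, for all large $j$, every run from $\psi_j^0$ exceeds the bound $K$. Since $\|\varphi_j\|_{H^2}\le C/N$ and $N$ may be arbitrarily large, (a) follows.

For (b), we concentrate the construction at a vertex of the cube. Let $e=(1,\dots,1)$ and
$$\mathcal C=\{y:y\cdot e\ge|y|/2\},\qquad w(x)=\tfrac12\operatorname{dist}(x-e,\mathcal C)^2 .$$
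The function $w$ is convex and $C^{1,1}$. Since $x\cdot e\ge|x|$ in the positive orthant, $w$ vanishes there outside a bounded set. If $|x-e/2|\le1/4$, then $x-e$ lies in the polar cone of $\mathcal C$, so $w(x)=|x-e|^2/2$. Choose $D$ inside this ball.

Let $\mathcal O_K$ be the interior, in $\mathcal X$, of the set of pairs for which every run has $\sup_k\|D^2(\psi^k-u)\|>K$. By Baire's theorem, it suffices to show that each $\mathcal O_K$ is dense.

Fix $(u,\psi^0)\in\mathcal X$ and $s>0$, and choose $N>N_0(K/s,n,\omega,D)$. Define
$$(\mathcal S_j\phi)(x)=s\,j^{n/2-2}\phi(jx).$$
This map multiplies the $L^2$ norm of the Hessian by $s$. It takes runs on $\Omega_j=(0,j)^n$ to runs on $\Omega$, with correspondingly scaled data, and conversely. Because $w$ is convex, the pairs
$$p_j=\big(u+\mathcal S_jw,\ \psi^0+\mathcal S_j(w+\varphi_j)\big)$$
belong to $\mathcal X$. For large $j$ they lie within $Cs$ of $(u,\psi^0)$, with $C$ independent of $s$.

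Suppose that $p_j\notin\mathcal O_K$ for all large $j$. Then there are pairs $p_j'\in\mathcal X$ within $1/j$ of $p_j$, each having a run that obeys the bound $K$. Apply $\mathcal S_j^{-1}$ to these runs. We obtain runs on $\Omega_j$ that obey the bound $K/s$. They satisfy (H2), because $\|D^2u\|_{L^2(D/j)}\to0$.

In the original variables, take the weights
$$\zeta_j(x)=\min\Big\{1,\Big(\frac{4\log(1/|x|)}{\log j}-1\Big)_+\Big\}.$$
They equal one for $|x|\le j^{-1/2}$ and vanish for $|x|\ge j^{-1/4}$. Thus $\|\zeta_jD^2(\psi^0-u)\|\to0$, which gives (H3).

To verify (H1), extend the elements of $V_0$ oddly in each variable to the torus $\mathbb R^n/(2\mathbb Z)^n$. Extend matrix fields with the parities of the corresponding Hessians, and extend $\zeta_j$ evenly. Then $\Pi$ becomes the periodic multiplier (3.2), with value zero at $\xi=0$. The theorem of Coifman, Rochberg and Weiss [9], in its periodic form, states that such a Calderón-Zygmund operator satisfies
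$$\|[\Pi,\zeta]\|_{L^2\to L^2}\le C\|\zeta\|_{BMO}.$$
Since $\log|x|\in BMO$, we have $\|\zeta_j\|_{BMO}\le C/\log j$. The commutator norm is unchanged by scaling, so (H1) holds.

This contradicts Lemma 3.3. Hence $\mathcal O_K$ contains a point within $Cs$ of $(u,\psi^0)$, and $s$ was arbitrary. ■

## 4 Analysis of the Modified Algorithm

For $0\le\varepsilon\le1$, put
$$m=n-1+n\varepsilon,\qquad\varrho=\sqrt{\frac{n-1}{m}},\qquad F_\varepsilon(t,X)=t-\sqrt{\frac{2f+|X|^2}{m}} .$$
Then $1-\varrho\ge c\varepsilon$. The function $F_\varepsilon$ vanishes exactly on $\Sigma_\varepsilon(f)$. It is Lipschitz in $(t,X,\sqrt f)$, uniformly in $\varepsilon$, and it increases with $\varepsilon$. By (2.1) and its equality case,
$$F_0(A)\ge0\iff q(\Lambda,A)\ge2\sqrt f\ \text{ for all }\Lambda\in\Sigma(1). \tag{4.1}$$

The first lemma is the usual Cordes argument [6, 7], applied to $F_\varepsilon$.

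**Lemma 4.1** *Let $0<\varepsilon\le1$.*

*(a) The map $\psi\mapsto F_\varepsilon(D^2\psi)$ is a bijection from $V_g$ onto $L^2$, and*
$$\|\psi-\psi'\|_{H^2}\le C\varepsilon^{-1}\|F_\varepsilon(D^2\psi)-F_\varepsilon(D^2\psi')\| .$$
*We denote its zero by $u_\varepsilon$.*

*(b) If $v,w\in H^2$, $v\le w$ on $\partial\Omega$ and $F_\varepsilon(D^2v)\ge F_\varepsilon(D^2w)$ a.e., then $v\le w$.*

*(c) If $v\in H^2$ and $v\le g$ on $\partial\Omega$, then $\|(v-u_\varepsilon)_+\|\le C\varepsilon^{-1}\|\min(F_\varepsilon(D^2v),0)\|$.*

**Proof:** Parametrize $V_g$ by $t\in L^2$, writing $D^2\psi=(t,X[t])$. By (2.2), the map $t\mapsto\sqrt{(2f+|X[t]|^2)/m}$ is a contraction of $L^2$ with constant $\varrho$. This gives (a).

In (b), the difference $z=v-w$ solves
$$(I/\sqrt n-\beta):D^2z=\phi\ge0,$$
where $\phi\in L^2$ and $\beta$ is measurable and traceless with $|\beta|\le m^{-1/2}$. The eigenvalues of $\beta$ are at most $\sqrt{(n-1)/n}\,|\beta|\le\varrho/\sqrt n$. So the operator is uniformly elliptic.

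Let $\beta_i$ be mollifications of $\beta$. The contraction argument gives $z_i\in z+V_0$ solving the same equation with $\beta_i$, and
$$\|z_i-z\|_{H^2}\le C\varepsilon^{-1}\|(\beta_i-\beta):D^2z\|\to0 .$$
The equations with smooth coefficients can be written in divergence form. The weak maximum principle [10, Theorem 8.1] gives $z_i\le0$, and (b) follows.

For (c), compare $v$ with the $w\in V_g$ that solves $F_\varepsilon(D^2w)=\min(F_\varepsilon(D^2v),0)$, and use (a). ■

**Lemma 4.2** *Every run of the modified algorithm satisfies $\|\psi^k-u_{\varepsilon_k}\|_{H^2}\le C(k+1)^{-1/4}$.*

**Proof:** We use the notation of Section 2 for the modified projection. The normal to $\Sigma_\varepsilon$ at $(p,X')$ is $(mp,-X')$, and $|X'|\le\sqrt m\,p$. Thus the residual $R=(t,X)$ has $|X|\le|t|/\sqrt m$. Testing it against $(t,Y)\in\mathbf L$ gives
$$\sqrt n\,\gamma\,\|t\|\ge\langle R,(t,Y)\rangle\ge(1-\varrho)\|t\|^2 .$$
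So $\gamma_k\ge c\varepsilon_ka_k$, and therefore
$$\|B_{k+1}-P_k\|\le(1-c\varepsilon_k^2)\,a_k .$$

Lemma 4.1(a), applied to $\psi^k$ and $\psi^0$, gives $\|P_k\|\le C\varepsilon_k^{-1}(1+a_k)$. Rescaling the trace component moves $P_k$ onto $\Sigma_{\varepsilon_{k+1}}(f)$. The displacement is at most $C(\varepsilon_k-\varepsilon_{k+1})\|P_k\|$. Since $\varepsilon_k-\varepsilon_{k+1}\le\varepsilon_k/(k+1)$, we obtain
$$a_{k+1}\le\Big(1-\frac c{\sqrt{k+1}}\Big)a_k+\frac{C(1+a_k)}{k+1}.$$
Induction from a large index gives $a_k\le C(k+1)^{-1/2}$. Finally $\|F_{\varepsilon_k}(B_k)\|\le Ca_k$, and Lemma 4.1(a) applies. ■

**Proof of Theorem 1.4:** By Lemma 4.2, it suffices to prove the corresponding statements for $u_\varepsilon$ as $\varepsilon\downarrow0$. Write $D^2u_\varepsilon=(t_\varepsilon,X_\varepsilon)$, and note that
$$(t_\varepsilon/\varrho,X_\varepsilon)\in Q_f. \tag{4.2}$$

(a) We use Browder's argument for nonexpansive maps [12]. Let $D^2u=(t,X)$. By (4.2) and (2.2),
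$$\|t_\varepsilon/\varrho-t\|\le(n-1)^{-1/2}\|X_\varepsilon-X\|\le\|t_\varepsilon-t\| .$$
Squaring gives $(1+1/\varrho)\|t_\varepsilon\|^2\le2\langle t_\varepsilon,t\rangle$, so $\|t_\varepsilon\|\le\|t\|$. Thus $u_\varepsilon$ is bounded in $H^2$. By (4.2) and (2.7), $u_\varepsilon\to u$ in $H^1$. Hence $t_\varepsilon\to t$ weakly, and the norm bound makes this convergence strong. So $u_\varepsilon\to u$ in $H^2$.

(b) By Lemma 4.1(b), $u_\varepsilon$ decreases as $\varepsilon\downarrow0$. It is subharmonic, so $u_\varepsilon\le h$. Also $u_\varepsilon\ge\inf g+u_\varepsilon^0$, where $u_\varepsilon^0$ is the solution with zero boundary data. Since $q(D^2u_\varepsilon^0)\le2f$, Lemma 2.1 bounds $u_\varepsilon^0$ in $H^1$.

It follows that $u_\varepsilon$ converges in $L^2$ to some $\bar u\le h$. By (4.2) and (2.1), this limit satisfies (1.5). So it is a subsolution.

Let $v$ be any subsolution. We may assume $0\in\Omega$. Choose $r_i\uparrow1$, and let $v_i$, $h_i$ and $\sqrt{f_i}$ be mollifications of
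$$r_i^{-2}v(r_ix),\qquad r_i^{-2}h(r_ix),\qquad\sqrt{f(r_ix)},$$
with a common, sufficiently small radius tending to zero. These functions are smooth on $\bar\Omega$, and $v_i\le h_i$. Moreover $v_i\to v$ in $L^1_{loc}$, $h_i\to h$ in $H^2$, and $\sqrt{f_i}\to\sqrt f$ in $L^2$.

By linearity, $v_i$ satisfies (1.5) pointwise with $f_i$ in place of $f$. Therefore (4.1) gives
$$F_\varepsilon\big(D^2(v_i+h-h_i)\big)\ge-C\big(|\sqrt{f_i}-\sqrt f|+|D^2(h-h_i)|\big).$$
Apply Lemma 4.1(c) to $v_i+h-h_i$ and let $i\to\infty$. We find $v\le u_\varepsilon$ for every $\varepsilon$. Hence $\bar u$ is the largest subsolution.

(c) A viscosity solution $u$ satisfies each inequality (1.5) in the viscosity sense. These are linear elliptic inequalities with constant coefficients, so they also hold in distributions. As $u$ is subharmonic, $u\le h$. Thus $u\le\bar u$.

For the converse, apply the construction in (b) to $v=\bar u$. Now $\sqrt{f_i}\to\sqrt f$ and $h_i\to h$ uniformly. For $\delta>0$ and large $i$, the function $v_i+\delta|x|^2$ is a strict classical subsolution of the equation. So $v_i+\delta|x|^2-u$ has no interior maximum. On the boundary it is at most $C\delta+o(1)$. Letting $i\to\infty$ and then $\delta\to0$ gives $\bar u\le u$.

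If $n\le3$, then $H^2(\Omega)$ embeds in $C(\bar\Omega)$. The decreasing pointwise limit of the $u_\varepsilon$ is subharmonic and equals $u$ a.e., hence everywhere in $\Omega$. It also equals $u$ on $\partial\Omega$. Dini's theorem gives uniform convergence. ■

Theorem 1.1 and Lemma 4.1 together give information on the original algorithm.

**Corollary 4.3** *If $g$ is bounded below, every run of the unmodified algorithm (1.2)–(1.4) satisfies $\|(\psi^k-\bar u)_+\|\to0$.*

**Proof:** We have $F_\varepsilon(B_k)\ge F_0(B_k)\ge-C|R_k|$. By Lemma 4.1(c),
$$\|(\psi^k-\bar u)_+\|\le C\varepsilon^{-1}\sqrt{J_k}+\|u_\varepsilon-\bar u\| .$$
Let $k\to\infty$ and then $\varepsilon\to0$. ■

**Comment:** It is suggested in [1] that least squares retains the boundary condition better than the viscosity approach. For the undiscretized iteration, Corollary 4.3 shows that this advantage does not survive the limit, since every $L^2$ limit point lies below $\bar u\le h$. For example, take the unit square with $g=x_1(1-x_1)$. Then $\bar u$ is convex and lies below a function vanishing on the vertical sides, so $\bar u\le0$. Hence $(\psi^k)_+\to0$ in $L^2$, although $g>0$ on the two open horizontal sides.

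## 5 Concluding Remarks

The divergent examples of Theorem 1.3(b) allow rough data and rough initial guesses. For smooth data we have proved only the instability in Theorem 1.3(a). We have not shown divergence from the particular initial guess recommended in [1].

It also remains open whether $(\bar u-\psi^k)_+$ always tends to zero for the unmodified algorithm. When a strong solution exists, (2.7) shows that it does whenever $J_k\|D^2\psi^k\|^2\to0$. This quantity can be monitored during the iteration.

## References

[1] D.C. Sorensen and R. Glowinski, A quadratically constrained minimization problem arising from PDE of Monge-Ampère type, *Numer. Algorithms*, **53**, 53-66, (2010).

[2] E.J. Dean and R. Glowinski, Numerical solution of the two-dimensional elliptic Monge-Ampère equation with Dirichlet boundary conditions: a least-squares approach, *C. R. Acad. Sci. Paris, Ser. I*, **339**, 887-892, (2004).

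[3] A. Caboussat, R. Glowinski and D.C. Sorensen, A least-squares method for the numerical solution of the Dirichlet problem for the elliptic Monge-Ampère equation in dimension two, *ESAIM Control Optim. Calc. Var.*, **19**, 780-810, (2013).

[4] A. Peruso and M. Sorella, Convergence of a least-squares splitting method for the Monge-Ampère equation, arXiv:2602.02118, (2026).

[5] A. Peruso, Fully discrete least-squares splitting scheme for the Monge-Ampère equation: finite element analysis and convergence, arXiv:2607.15024, (2026).

[6] D. Gallistl and N.T. Tran, Convergence of a regularized finite element discretization of the two-dimensional Monge-Ampère equation, *Math. Comp.*, **92**, (2023); arXiv:2112.10711.

[7] I. Smears and E. Süli, Discontinuous Galerkin finite element approximation of Hamilton-Jacobi-Bellman equations with Cordes coefficients, *SIAM J. Numer. Anal.*, **52**, 993-1016, (2014).

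[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, (1985).

[9] R.R. Coifman, R. Rochberg and G. Weiss, Factorization theorems for Hardy spaces in several variables, *Ann. of Math.*, **103**, 611-635, (1976).

[10] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, (1983).

[11] N.S. Trudinger and X.-J. Wang, Hessian measures II, *Ann. of Math.*, **150**, 579-604, (1999).

[12] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24**, 82-90, (1967).

[13] L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, *Proc. Roy. Soc. Edinburgh Sect. A*, **115**, 193-230, (1990).

[14] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.*, **157**, 715-742, (2003).

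[15] J.L. Gehring, The Hessian equation on nonsmooth k-convex domains or in the presence of subsolutions, arXiv:2607.21755, (2026).
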